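# On Multiplicative Schwarz-type Smoothers and Damped V-cycles for Stable Saddle Point Problems, with Applications to Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplicative Schwarz-type iterations for symmetric saddle point problems in which the local problems are damped, each local correction is doubled, and the correction of the complete sweep is halved. If the diagonal blocks are evaluated only once per sweep, the iteration is exactly a proximal point method. With explicit damping it has the smoothing property for every sparse saddle point matrix, all patches of bounded overlap, and every ordering. For distributed elliptic control we also prove the smoothing property when all blocks are updated.

Applied across the levels, the construction gives a one-shot V-cycle with one pre- and one post-smoothing step. We prove level-independent convergence for mixed problems in products of $H^1$ and $L^2$ with bounded measurable coefficients, discretized by Lagrange elements on uniformly refined meshes. Stability is needed on the finest level only, and no elliptic regularity is used. The damping parameter must lie below a level-independent threshold, and $L^2$-dominated components are damped further on coarse levels. For distributed elliptic control the rate is also independent of the regularization parameter $\nu\in(0,1]$.

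## 1 Introduction

Optimality systems of PDE-constrained optimization, like mixed methods for flow and elasticity, lead to large symmetric indefinite systems. Their well-posedness is expressed by a stability (inf-sup) estimate. We ask whether this estimate is also enough for the convergence of a multigrid iteration that acts on the whole system.

If multigrid is used only inside a block preconditioner, stability is known to suffice, see [13], [17]. The theory of one-shot methods needs much more.

Patch smoothers go back to Vanka [22]. Schöberl and Zulehner [16] showed that a suitably scaled additive patch smoother is a symmetric inexact Uzawa method, and deduced the smoothing property. Simon and Zulehner [18] adapted this to a distributed control problem on a convex polygon. They obtained convergence of the W-cycle with sufficiently many smoothing steps and fixed regularization parameter.

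Later work achieved robustness in that parameter [15], [3], allowed partial elliptic regularity [21], and covered further Uzawa-type smoothers [6]. These analyses still combine an approximation property with many smoothing steps. Other approaches use a multilevel decomposition of the kernel of the constraint [4], or a transformation of structured matrices [1].

Multiplicative patch smoothers remain in wide use, see, e.g., [8]. Vanka-type solvers for flow problems are studied in [12], and a Gauss–Seidel smoother for the normal equations in [20]. We know of no published smoothing theory for multiplicative patch smoothers with the generality of [16].

Two questions are left open in [18]. One is the analysis of multiplicative smoothing. The other is the suggestion that general mixed problems can be treated by taking the diagonal of the smoother from a coercive form. We answer both for a modified iteration, in which local corrections are doubled and their sum is halved. We call a sweep *full* if it updates the whole residual after each local problem, and *lagged* if it updates only the contribution of the constraint blocks. The results are as follows.

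1. A sufficiently damped lagged sweep is exactly a proximal point step. If it is symmetric, it is a symmetric inexact Uzawa method. This gives the smoothing property for every ordering (Theorems 1 and 2, Corollary 1).
2. Our main result, Theorem 4, concerns mixed problems in products of $H^1$ and $L^2$ with bounded measurable coefficients, discretized by Lagrange elements on uniformly refined meshes. Stability on the finest level implies level-independent convergence of the damped V(1,1)-cycle, lagged or full, with additive or multiplicative smoothing. For the lagged cycle the admissible damping does not depend on the stability constant.
3. For distributed elliptic control, the V-cycle is robust for $0<\nu\le1$ (Corollary 2). The sufficiently damped full sweep has the smoothing property for every ordering, uniformly in these $\nu$ (Theorem 5).

Our V-cycle only smooths on the coarsest level, and it applies extra coarse-level damping to $L^2$-dominated components. We make no claim about the unaltered multiplicative smoother tested in [18]. Section 8 shows that the factor 2 cannot be changed in Theorem 2, and that exact local solves can diverge under our hypotheses.

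Several ideas are borrowed. We write Schwarz methods on a product space and estimate a triangular part, as in the definite case [23], [7]. Triangular splittings of a skew-symmetric part were used, without overlap, by Krukier and co-workers [10]. The proximal point view of primal-dual methods is that of [9]. Averaging after reflections goes back to [11], and the cancellation in a symmetric sweep is that of Strang splitting [19]. Rough coefficients are handled by the classical martingale paraproduct estimate.

Section 2 introduces the sweeps, and Section 3 reduces multigrid convergence to two properties. Section 4 describes the problem class, for which these properties are verified in Sections 5 and 6. Section 7 treats the full sweep as a smoother. Two examples and some remarks close the paper.

## 2 The framework

We consider the system
$$\mathcal Kz=\begin{pmatrix}f\\ g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},\qquad z=\begin{pmatrix}x\\ p\end{pmatrix},$$
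where $A$ and $C$ are symmetric positive semi-definite and $\mathcal K$ is nonsingular. With $\mathcal J=\operatorname{diag}(I,-I)$ we write
$$\mathcal A=\mathcal J\mathcal K=\mathcal H+\mathcal N,\qquad \mathcal H=\begin{pmatrix}A&0\\0&C\end{pmatrix},\qquad \mathcal N=\begin{pmatrix}0&B^T\\-B&0\end{pmatrix}.$$
For symmetric positive definite $S$, let $\|v\|_S=(Sv,v)^{1/2}$. Matrices are measured as bilinear forms, so $\|X\|_S=\|S^{-1/2}XS^{-1/2}\|_{\ell^2}$.

Let $\mathcal P_i=\operatorname{diag}(P_i,Q_i)$, $i=1,\dots,N$, be prolongations whose ranges span the whole space. Repetitions are allowed. The local matrices are
$$\hat{\mathcal K}_i=\begin{pmatrix}\hat A_i&B_i^T\\ B_i&-\hat C_i\end{pmatrix},\qquad B_i=Q_i^TBP_i,$$
where $\Lambda_i=\operatorname{diag}(\hat A_i,\hat C_i)$ is symmetric positive definite. No commutativity or partition of unity condition is imposed. Changing the sign of the second row of $\hat{\mathcal K}_i$ gives the nonsingular matrix $\Lambda_i+\mathcal P_i^T\mathcal N\mathcal P_i$.

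Given $z$, put $r=\mathcal J(f,g)^T-\mathcal Az$. One *sweep* solves
$$(\Lambda_i+\mathcal P_i^T\mathcal N\mathcal P_i)\,s_i=\mathcal P_i^T\Big(r-\mathcal R\sum_{j<i}2\mathcal P_js_j\Big),\qquad i=1,\dots,N,\tag{1}$$
and returns
$$z^+=z+s,\qquad s=\tfrac12\sum_{i=1}^N2\mathcal P_is_i.\tag{2}$$
The *full* sweep has $\mathcal R=\mathcal A$. It is a multiplicative Schwarz iteration with local relaxation factor 2 and outer relaxation factor $1/2$. The *lagged* sweep has $\mathcal R=\mathcal N$, so that $Ax$ and $Cp$ are evaluated once per sweep.

A sweep is *symmetric* if the list $(\mathcal P_i,\Lambda_i)$ reads the same backwards. The errors of $z$ and $z^+$ are denoted by $e$ and $e^+=\mathcal Me$.

On the product of the local spaces, set $\mathbf P=(\mathcal P_1,\dots,\mathcal P_N)$ and $\Lambda=\operatorname{diag}(\Lambda_i)$. For a matrix $X$ define
$$X^\#=\big(\operatorname{sgn}(i-j)\,\mathcal P_i^TX\mathcal P_j\big)_{i,j=1}^N .$$
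Then $\mathcal N^\#$ is the *symmetric* part of $\mathcal A^\#$, and $\mathcal H^\#$ is its skew-symmetric part. We also put
$$\mathcal G_0=(\mathbf P\Lambda^{-1}\mathbf P^T)^{-1},\qquad \Gamma=\max\big(\|\mathbf P^T\mathcal A\mathbf P\|_\Lambda,\ \|\mathcal A^\#\|_\Lambda\big).$$
The standard identity $\|z\|_{\mathcal G_0}=\min\{\|\mathbf z\|_\Lambda:\mathbf P\mathbf z=z\}$ and the definition of $\Gamma$ give
$$\|\mathcal A\|_{\mathcal G_0}\le\Gamma,\qquad 0\le\mathcal H\le\Gamma\mathcal G_0,\qquad \|\mathcal N^\#\|_\Lambda\le\Gamma,\qquad 0\le \mathbf H_0\le\Gamma\Lambda,\tag{3}$$
where $\mathbf H_0=\operatorname{diag}(\mathcal P_i^T\mathcal H\mathcal P_i)$.

**Lemma 1.** *The vector $\mathbf s=(s_i)$ satisfies*
$$(\Lambda+\mathcal N^\#)\,\mathbf s=\mathbf P^T(r-\mathcal Ns)\qquad\text{for the lagged sweep},\tag{4}$$
$$(\Lambda-\mathbf H_0+\mathcal A^\#)\,\mathbf s=-\mathbf P^T\mathcal Ae^+\qquad\text{for the full sweep}.\tag{5}$$

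*Proof.* The number $1+\operatorname{sgn}(i-j)$ equals $2,1,0$ for $j<i$, $j=i$, $j>i$, respectively. For $\mathcal R=\mathcal N$, the equations (1) therefore read
$$(\Lambda+\mathbf P^T\mathcal N\mathbf P+\mathcal N^\#)\mathbf s=\mathbf P^Tr.$$
For $\mathcal R=\mathcal A$ they read
$$(\Lambda-\mathbf H_0+\mathbf P^T\mathcal A\mathbf P+\mathcal A^\#)\mathbf s=\mathbf P^Tr.$$
Now use $\mathbf P\mathbf s=s$ and $r-\mathcal As=-\mathcal Ae^+$. □

The next theorem is a multiplicative counterpart of the representation in [16].

**Theorem 1.** *Let $\Gamma<1$. The lagged sweep is the iteration*
$$z^+=z+(\mathcal G+\mathcal N)^{-1}r,\qquad \mathcal G=\big(\mathbf P(\Lambda+\mathcal N^\#)^{-1}\mathbf P^T\big)^{-1}.$$
*The matrix $\mathcal G$ is symmetric, and $(1-\Gamma)\mathcal G_0\le\mathcal G\le(1+\Gamma)\mathcal G_0$. If the sweep is symmetric, then $\mathcal G=\operatorname{diag}(\hat A,\hat C)$, and the sweep is the Richardson method for $\mathcal K$ with preconditioner*
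$$\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\ B&-\hat C\end{pmatrix}.$$

*Proof.* By (3), the symmetric matrix $\Lambda+\mathcal N^\#$ lies between $(1-\Gamma)\Lambda$ and $(1+\Gamma)\Lambda$. This proves the bounds. Equation (4) gives $s=\mathcal G^{-1}(r-\mathcal Ns)$, which is the representation.

For a symmetric sweep, let $\mathbf S$ reverse the order of the local vectors and change the signs of their dual parts. Each of these two operations preserves $\Lambda$ and changes the sign of $\mathcal N^\#$. Hence $\mathbf S$ commutes with $\Lambda+\mathcal N^\#$. Since $\mathbf S$ is orthogonal and $\mathbf P\mathbf S=\mathcal J\mathbf P$, we obtain $\mathcal J\mathcal G^{-1}\mathcal J=\mathcal G^{-1}$. Thus $\mathcal G$ is block diagonal, and $\hat{\mathcal K}=\mathcal J(\mathcal G+\mathcal N)$. □

**Theorem 2.** *Let $\Gamma<1/2$ and $\mathcal Q=\mathcal G-\mathcal H$. Then $(1-2\Gamma)\mathcal G_0\le\mathcal Q\le(1+\Gamma)\mathcal G_0$, and the lagged sweep satisfies*
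$$\|e\|_{\mathcal Q}^2=\|e^+\|_{\mathcal Q}^2+2(\mathcal He^+,e^+)+\|\mathcal Ae^+\|_{\mathcal Q^{-1}}^2.\tag{6}$$
*In particular, the iteration converges. For all $m\ge1$,*
$$\|\mathcal A\mathcal M^m\|_{\mathcal Q}\le\frac1{\sqrt m},\qquad \Big\|\mathcal A\,\frac1m\sum_{j=0}^{m-1}\mathcal M(2\mathcal M-I)^j\Big\|_{\mathcal Q}\le\frac1m.\tag{7}$$

*Proof.* The bounds on $\mathcal Q$ follow from (3) and Theorem 1. Since $\mathcal G+\mathcal N=\mathcal Q+\mathcal A$, the sweep is the proximal point step
$$e=e^++\mathcal Q^{-1}\mathcal Ae^+.\tag{8}$$
Taking norms gives (6). As $\mathcal A$ is nonsingular, $\mathcal M$ is a strict contraction.

The numbers $\|(I-\mathcal M)\mathcal M^je\|_{\mathcal Q}$ do not increase with $j$. By (6) and (8), their squares sum to at most $\|e\|_{\mathcal Q}^2$. The number with $j=m-1$ equals $\|\mathcal A\mathcal M^me\|_{\mathcal Q^{-1}}$. This proves the first estimate in (7).

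For $\mathcal U=2\mathcal M-I$ we have $\mathcal Ue=e^+-\mathcal Q^{-1}\mathcal Ae^+$, and hence
$$\|e\|_{\mathcal Q}^2-\|\mathcal Ue\|_{\mathcal Q}^2=4(\mathcal He^+,e^+)\ge0.\tag{9}$$
Moreover, $\mathcal A\mathcal M=\frac12\mathcal Q(I-\mathcal U)$. The second matrix in (7) therefore equals $\frac1{2m}\mathcal Q(I-\mathcal U^m)$, and (9) bounds its norm by $1/m$. □

The second estimate in (7) describes an average that can be formed with $m$ sweeps.

A *patch* is a set of primal and dual indices, with its canonical embedding as prolongation. Let $|\mathcal K|$ be the matrix of absolute values of the entries of $\mathcal K$.

**Corollary 1.** *Let $D$ be any positive diagonal matrix, and let $\mathcal K$ have at most $n_1$ nonzero entries per row. Suppose that each index belongs to at least one and at most $n_0$ patches. Choose $\Lambda_i=\omega^{-1}\mathcal P_i^TD\mathcal P_i$ with $\omega^{-1}=4n_0\|\,|\mathcal K|\,\|_D$. Then, for every ordering, the lagged sweep has the smoothing property*
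$$\|\mathcal K\mathcal M^m\|_D\le\frac{5n_0n_1}{\sqrt m}\,\|\mathcal K\|_D.$$

*Proof.* The entries of $\mathbf P^T\mathcal A\mathbf P$ and $\mathcal A^\#$ are bounded in modulus by those of $\mathbf P^T|\mathcal K|\mathbf P$. Also $\|\mathbf P\mathbf z\|_D^2\le n_0\omega\|\mathbf z\|_\Lambda^2$. Thus, for any $\omega>0$,
$$\Gamma\le\omega n_0\|\,|\mathcal K|\,\|_D,\qquad n_0^{-1}D\le\omega\mathcal G_0\le D.\tag{10}$$
Our choice gives $\Gamma\le1/4$ and $\mathcal Q\le\frac5{4\omega}D$. Apply (7) and $\|\,|\mathcal K|\,\|_D\le n_1\|\mathcal K\|_D$. □

## 3 Multigrid convergence analysis

A V-cycle with Galerkin coarse matrices is a single symmetric sweep through the local spaces of all levels, see [23]. We analyze it as such.

Let $\mathcal L=\operatorname{diag}(L_X,L_Q)$ be symmetric positive definite, and assume stability in the form
$$\|\mathcal Kz\|_{\mathcal L^{-1}}\ge\gamma\|z\|_{\mathcal L}\quad\text{for all }z,\tag{11}$$
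with $\gamma>0$. Let the $\Lambda_i$ depend on a damping parameter $\omega>0$. We require the *splitting property*
$$c_S^{-1}\mathcal L\le\omega\mathcal G_0\le c_S\mathcal L\tag{12}$$
and the *interaction property*
$$\Gamma\le c_I\,\omega.\tag{13}$$

**Theorem 3.** *Assume (11)–(13) and one of the following:*

*(a) the sweep is lagged and $4c_I\omega\le1$;*

*(b) the sweep is full and symmetric, and $8c_I^2c_S\,\omega\le\gamma$.*

*Then there is a symmetric matrix $\mathcal S$ with $\frac12\mathcal G_0\le\mathcal S\le\frac54\mathcal G_0$ such that*
$$\|e^+\|_{\mathcal S}\le\Big(1+\frac{\omega^2\gamma^2}{2c_S^2}\Big)^{-1/2}\|e\|_{\mathcal S}.$$

*Proof.* Put $\gamma_0=\omega\gamma/c_S$. By (11) and (12),
$$\|\mathcal Az\|_{\mathcal G_0^{-1}}\ge\gamma_0\|z\|_{\mathcal G_0}.\tag{14}$$

In case (a), take $\mathcal S=\mathcal Q$. Then $\|\mathcal Ae^+\|_{\mathcal Q^{-1}}\ge\frac45\gamma_0\|e^+\|_{\mathcal Q}$, and (6) gives the assertion.

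In case (b) we have $8\Gamma^2\le\gamma_0$. Since $\gamma_0\le\Gamma$ by (3) and (14), it follows that $\Gamma\le1/8$. Set
$$\Lambda'=\Lambda-\mathbf H_0,\qquad \mathcal S=(\mathbf P\Lambda'^{-1}\mathbf P^T)^{-1},\qquad F=\Lambda'^{-1/2}\mathcal A^\#\Lambda'^{-1/2}.$$
Then $(1-\Gamma)\mathcal G_0\le\mathcal S\le\mathcal G_0$ and $\|F\|_{\ell^2}\le\Gamma/(1-\Gamma)$. Equation (5) gives
$$e=e^++Z\mathcal Ae^+,\qquad Z=\mathbf P(\Lambda'+\mathcal A^\#)^{-1}\mathbf P^T.$$

Reversing the order of the local vectors preserves $\mathbf P$ and $\Lambda'$ and changes the sign of $\mathcal A^\#$. So $Z$ also equals $\mathbf P(\Lambda'-\mathcal A^\#)^{-1}\mathbf P^T$. Averaging the two expressions gives
$$Z=\mathbf P\Lambda'^{-1/2}(I-F^2)^{-1}\Lambda'^{-1/2}\mathbf P^T.$$
The matrix $\mathcal S^{1/2}\mathbf P\Lambda'^{-1/2}$ has orthonormal rows. Therefore
$$\|\mathcal S^{1/2}Z\mathcal S^{1/2}-I\|_{\ell^2}\le\rho:=\frac{\Gamma^2}{1-2\Gamma}\le\min\Big(\frac{\gamma_0}6,\frac1{48}\Big).$$

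If $e^+\ne0$, normalize $\|e^+\|_{\mathcal S}=1$ and put $t=\|\mathcal Ae^+\|_{\mathcal S^{-1}}$. Then $t\ge\gamma_0$ by (14). Using $(\mathcal Ae^+,e^+)\ge0$, we obtain
$$\|e\|_{\mathcal S}^2\ge1-2\rho t+(1-\rho)^2t^2\ge1+\tfrac12\gamma_0^2.\qquad\square$$

## 4 Application to mixed problems and optimal control

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope. Let $\mathcal T_0,\mathcal T_1,\dots$ be nested, conforming, uniformly shape-regular simplicial meshes, obtained by uniform refinement, with element diameters comparable to $2^{-k}$. The finest level used is $L$. We write $\|\cdot\|_0$ for the norm of $L^2(\Omega)$.

The unknown $z=(x,p)$ has finitely many scalar components $z^\ell$. Each has parameters $\alpha_\ell>0$ and $0\le\varepsilon_\ell\le1$, and
$$\|z\|^2=\sum_\ell\alpha_\ell\big(\|z^\ell\|_0^2+\varepsilon_\ell^2\|\nabla z^\ell\|_0^2\big)=\|\mathcal Fz\|_0^2 .$$
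Here $\mathcal Fz$ collects the *value entries* $\sqrt{\alpha_\ell}\,z^\ell$ and the *gradient entries* $\sqrt{\alpha_\ell}\,\varepsilon_\ell\,\partial_jz^\ell$. The latter are omitted if $\varepsilon_\ell=0$.

Each component is discretized by Lagrange elements of a fixed degree. These may be discontinuous if $\varepsilon_\ell=0$. A continuous component may be required to vanish on a union of boundary faces of $\mathcal T_0$. This gives nested product spaces $V_k$, whose functions we identify with their coefficient vectors.

We consider a form
$$\mathcal B((x,p),(w,q))=a(x,w)+b(w,p)+b(x,q)-c(p,q),$$
with $a$ and $c$ symmetric and non-negative, under two assumptions.

**(A1)** There is a measurable matrix function $\mathsf C$ with $\|\mathsf C\|_{\ell^2}\le c_B$ almost everywhere such that
$$\mathcal B(z,w)=\int_\Omega\mathcal Fw\cdot\mathsf C\,\mathcal Fz .$$

**(A2)** There is $\gamma>0$ such that, for all $z\in V_L$,
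$$\sup_{0\ne w\in V_L}\frac{\mathcal B(z,w)}{\|w\|}\ge\gamma\|z\|.$$

Let $\mathcal K_k$ be the matrix of $\mathcal B$ on $V_k$. Then (A2) is (11) for $\mathcal K=\mathcal K_L$ and the Gram matrix $\mathcal L$ of $\|\cdot\|$. The matrices $\mathcal K_k$ with $k<L$ may be singular.

The class contains, for example, stable Taylor–Hood discretizations of the Stokes problem with measurable viscosity. It also contains stable discretizations of control problems for second order systems with control and observation on measurable subsets of $\Omega$.

**The V-cycle.** Following the suggestion of [18], we take the diagonals from the norm. Let $k_\ell$ be the largest $k\in\{0,\dots,L\}$ with $2^k\varepsilon_\ell\le1$. Let $D_k$ be the diagonal of the Gram matrix of $\|\cdot\|$ on $V_k$, with the entries of component $\ell$ multiplied by $2^{k_\ell-k}$ when $k<k_\ell$. Either of two smoothers may be used on level $k$.

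*Multiplicative smoother.* Choose patches of at most $n_0$ basis functions, such that every basis function lies in at least one and at most $n_0$ patches. Order them arbitrarily. Let $\Lambda_i$ be the restriction of $\omega^{-1}D_k$ to the patch. The patches of [18] are admissible.

*Additive smoother.* Use all of $V_k$ as one local space, with the matrix
$$\begin{pmatrix}\hat A_k&B_k^T\\ B_k&B_k\hat A_k^{-1}B_k^T-\hat S_k\end{pmatrix},\qquad\operatorname{diag}(\hat A_k,\hat S_k)=\omega^{-1}D_k.$$
This is the additive Schwarz-type smoother of [16], [18] for these diagonal matrices.

The V-cycle is the symmetric sweep (1), (2) through the levels $L,\dots,0,0,\dots,L$, with reversed patch order on the way up. It is implemented by the usual recursion, using the Galerkin restrictions of $\mathcal R$, in $O(\dim V_L)$ operations.

Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega$, the mesh sequence, the element types and Dirichlet parts, the number of components, and $n_0$.

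Scaling shows that a function $v$ in component $\ell$ of $V_k$ satisfies
$$\|v\|_{D_k}^2\simeq\alpha_\ell\,\mu_k\|v\|_0^2,\qquad \mu_k=(1+4^k\varepsilon_\ell^2)\,2^{\max(k_\ell-k,0)}.\tag{15}$$
From the definition of $k_\ell$ we have, for $0\le k\le L$,
$$\mu_k\ge4^k\varepsilon_\ell^2,\qquad \mu_k\gtrsim2^{|k-k_\ell|},\qquad\mu_{k_\ell}\le2,\qquad\mu_k\le2\cdot4^k\varepsilon_\ell^2\ \text{ if }k>k_\ell.\tag{16}$$

The inverse inequality gives $\|z\|\lesssim\|z\|_{D_k}$ on $V_k$, and hence $\|\mathcal K_k\|_{D_k}\lesssim c_B$. In particular, $B_k\hat A_k^{-1}B_k^T\lesssim(\omega c_B)^2\hat S_k$. We take $\omega c_B$ so small that the left-hand side is at most $\frac12\hat S_k$. For both smoothers, every local vector $v$ on level $k$ then satisfies
$$\tfrac12\|v\|_{D_k}^2\le\omega\|v\|_{\Lambda_i}^2\le\|v\|_{D_k}^2.\tag{17}$$

**Distributed control.** For $0<\nu\le1$, minimize $\frac12\|y-y_d\|_0^2+\frac\nu2\|u\|_0^2$ subject to
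$$\kappa(y,q):=\int_\Omega\big(\mathsf a\nabla y\cdot\nabla q+(\mathsf b\cdot\nabla y)\,q+\mathsf c\,yq\big)=(u,q)_{L^2}\quad\text{for all }q\in H^1(\Omega).\tag{18}$$
The coefficients are bounded and measurable, and $\kappa(y,y)\ge\kappa_0\|y\|_{H^1}^2$ with $\kappa_0>0$. The problem of [18] has $\mathsf a=I$, $\mathsf b=0$ and $\mathsf c=1$.

State, control and adjoint state are discretized by continuous piecewise linear functions. The optimality system has $c=0$ and
$$a((y,u),(\eta,v))=(y,\eta)_{L^2}+\nu(u,v)_{L^2},\qquad b((y,u),q)=\kappa(y,q)-(u,q)_{L^2}.$$
Up to equivalence, we use the norm of [17]. For the components $(y,u,p)$ it is given by
$$(\alpha_\ell)=(1,\nu,\nu^{-1}),\qquad(\varepsilon_\ell)=(\nu^{1/4},0,\nu^{1/4}).$$

**Lemma 2.** *This optimality system satisfies (A1) and (A2), with constants depending only on $\kappa_0$ and the bounds of the coefficients.*

*Proof.* Put $\tilde u=\nu^{1/2}u$ and $\tilde p=\nu^{-1/2}p$, and scale the test functions in the same way. With $L^2$ scalar products, the form becomes
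$$(y,\eta)+(\tilde u,\tilde v)-(\tilde v,\tilde p)-(\tilde u,\tilde q)+\nu^{1/2}\big(\kappa(\eta,\tilde p)+\kappa(y,\tilde q)\big).$$
Since $\nu\le1$, this gives (A1). For $\eta=y+\tilde p$, $\tilde v=\tilde u+y-2\tilde p$ and $\tilde q=y-\tilde p$, its value is
$$\|y\|_0^2+\|\tilde p\|_0^2+\|\tilde u-\tilde p\|_0^2+\nu^{1/2}\big(\kappa(y,y)+\kappa(\tilde p,\tilde p)\big)\gtrsim\min(1,\kappa_0)\|z\|^2.$$
The test function lies in $V_L$ and has norm $\lesssim\|z\|$. □

## 5 Splitting property

Let $E_n$ be the $L^2$ projection onto the piecewise constants on $\mathcal T_n$. Set $\Delta_0=E_0$, $\Delta_n=E_n-E_{n-1}$ for $n\ge1$, and $\Delta_n=0$ for $n<0$. The $\Delta_n$ are mutually orthogonal projections, and their sum is the identity.

**Lemma 3.** *Let $z_k\in V_k$ for $0\le k\le L$, and put $a_k=\|z_k\|_{D_k}$ and $|a|^2=\sum a_k^2$. Fix one scalar entry of $\mathcal F$, and let $f_k$ be this entry of $\mathcal Fz_k$. Then*
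$$\sum_k\|f_k\|_0\lesssim|a|\qquad\text{for a value entry},\tag{19}$$
$$\|\Delta_nf_k\|_0\lesssim2^{-|n-k|/2}a_k\qquad\text{for a gradient entry}.\tag{20}$$
*Consequently, for every set $I$ of levels,*
$$\Big\|\sum_{k\in I}z_k\Big\|\lesssim|a|.\tag{21}$$

*Proof.* For a value entry of component $\ell$, (15) and (16) give $\|f_k\|_0\lesssim2^{-|k-k_\ell|/2}a_k$. The Cauchy–Schwarz inequality yields (19).

For a gradient entry write $f_k=\partial_jv$ with $v=\sqrt{\alpha_\ell}\,\varepsilon_\ell z_k^\ell$. Then $2^k\|v\|_0\lesssim a_k$ by (15) and (16).

Let $0\le n\le k$ and $T\in\mathcal T_n$. The divergence theorem and the inverse trace inequality give
$$\Big|\int_Tf_k\Big|^2\le|\partial T|\,\|v\|_{L^2(\partial T)}^2\lesssim2^n|T|\;2^k\|v\|_{L^2(T)}^2.$$
Dividing by $|T|$ and summing, we find $\|\Delta_nf_k\|_0^2\le\|E_nf_k\|_0^2\lesssim2^{n-k}a_k^2$.

For $n>k$, the elementwise Poincaré and inverse inequalities give
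$$\|\Delta_nf_k\|_0\le\|(I-E_{n-1})f_k\|_0\lesssim2^{k-n}a_k.$$
This proves (20). By orthogonality, a gradient entry therefore satisfies
$$\Big\|\sum_{k\in I}f_k\Big\|_0\le\sum_{s\in\mathbb Z}\Big(\sum_{k\in I}\|\Delta_{k+s}f_k\|_0^2\Big)^{1/2}\lesssim|a|.$$
Together with (19), this gives (21). □

We also use the basic multilevel approximation estimate, see [14], [2]. Let $S_k$ be the space of continuous piecewise linear functions on $\mathcal T_k$ that vanish on a fixed, possibly empty, union of boundary faces of $\mathcal T_0$. Then every $v\in H^1(\Omega)$ vanishing on these faces satisfies
$$\sum_{k\ge0}4^k\inf_{w\in S_k}\|v-w\|_0^2\lesssim\|v\|_{H^1}^2.\tag{22}$$

**Lemma 4.** *The V-cycle has the splitting property (12) with $c_S\lesssim1$.*

*Proof.* Let $z=\mathbf P\mathbf z$. Denote by $z_k^\downarrow$ and $z_k^\uparrow$ the sums of the local functions of level $k$ on the way down and on the way up. Bounded overlap and (17) give
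$$\sum_k\big(\|z_k^\downarrow\|_{D_k}^2+\|z_k^\uparrow\|_{D_k}^2\big)\lesssim\omega\|\mathbf z\|_\Lambda^2.\tag{23}$$
By (21), $\|z\|^2\lesssim\omega\|\mathbf z\|_\Lambda^2$. Minimizing over $\mathbf z$ proves the lower bound in (12).

For the upper bound, consider one component $v=z^\ell$ of $z\in V_L$. Let $\Pi_k$ be the $L^2$ projection onto its finite element space on level $k$. Put $v_{k_\ell}=\Pi_{k_\ell}v$, put $v_k=(\Pi_k-\Pi_{k-1})v$ for $k>k_\ell$, and put $v_k=0$ for $k<k_\ell$.

If $k>k_\ell$ occurs, then $\varepsilon_\ell>0$ and the space on level $k-1$ contains $S_{k-1}$. Hence $\|v_k\|_0\le\inf_{w\in S_{k-1}}\|v-w\|_0$. By (15), (16) and (22),
$$\sum_k\|v_k\|_{D_k}^2\lesssim\alpha_\ell\big(\|v\|_0^2+\varepsilon_\ell^2\|\nabla v\|_0^2\big).$$
Assign each coefficient of each $v_k$ to one local space containing it. By (17), this gives a decomposition with $\omega\|\mathbf z\|_\Lambda^2\lesssim\|z\|^2$. □

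## 6 Interaction property

For measurable coefficients, the interaction of two levels need not decay with their distance. We therefore estimate the triangular sum as a whole.

Let $(\varphi_n)$ and $(\psi_n)$ be finite sequences with $\varphi_n$ and $\psi_n$ in the range of $\Delta_n$. Put $\Phi_n=\sum_{j\le n}\varphi_j$. Doob's inequality and Davis' inequality [5] state that
$$\big\|\sup_n|\Phi_n|\big\|_0\le2\Big(\sum_n\|\varphi_n\|_0^2\Big)^{1/2},\qquad\Big\|\sum_n\psi_n\Big\|_{L^1}\le C\Big\|\Big(\sum_n\psi_n^2\Big)^{1/2}\Big\|_{L^1},$$
with an absolute constant $C$.

The function $\Phi_{n-1}\psi_n$ also lies in the range of $\Delta_n$. Applying Davis' inequality to these functions, followed by the Cauchy–Schwarz and Doob inequalities, gives the paraproduct estimate
$$\Big\|\sum_{n<n'}\varphi_n\psi_{n'}\Big\|_{L^1}\le2C\Big(\sum_n\|\varphi_n\|_0^2\Big)^{1/2}\Big(\sum_n\|\psi_n\|_0^2\Big)^{1/2}.\tag{24}$$

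**Lemma 5.** *For all $z_k,w_k\in V_k$, $0\le k\le L$,*
$$\Big|\sum_{j<k}\mathcal B(z_j,w_k)\Big|\lesssim c_B\Big(\sum_k\|z_k\|_{D_k}^2\Big)^{1/2}\Big(\sum_k\|w_k\|_{D_k}^2\Big)^{1/2}.$$

*Proof.* Normalize both sums on the right to 1. Let $f_j$ be a fixed entry of $\mathcal Fz_j$, and $g_k$ a fixed entry of $\mathcal Fw_k$. Extend both sequences by zero. By (A1), it suffices to show $\|\sum_{j<k}f_jg_k\|_{L^1}\lesssim1$.

If $f_j$ is a value entry, this norm is at most
$$\sum_j\|f_j\|_0\,\Big\|\sum_{k>j}g_k\Big\|_0\lesssim1,$$
by (19) and (21). The case where $g_k$ is a value entry is analogous.

Now let both be gradient entries. We expand
$$\sum_{j<k}f_jg_k=\sum_{s,t\in\mathbb Z}\ \sum_{j<k}(\Delta_{j+s}f_j)(\Delta_{k+t}g_k).$$
Fix $s$ and $t$, and put $\varphi_n=\Delta_nf_{n-s}$ and $\psi_n=\Delta_ng_{n-t}$. By (20),
$$\sum_n\|\varphi_n\|_0^2\lesssim2^{-|s|},\qquad\sum_n\|\psi_n\|_0^2\lesssim2^{-|t|}.$$

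The inner sum is $\sum_{n'-n>t-s}\varphi_n\psi_{n'}$. It differs from the sum in (24) by $|t-s|$ diagonals $n'-n=\text{const}$, each of which is bounded in $L^1$ by the Cauchy–Schwarz inequality. Its $L^1$ norm is therefore
$$\lesssim(1+|t-s|)\,2^{-(|s|+|t|)/2}.$$
These bounds are summable over $s$ and $t$. □

**Lemma 6.** *The V-cycle has the interaction property (13) with $c_I\lesssim c_B$.*

*Proof.* We have $(\mathcal Az,w)=\mathcal B(z,\mathcal Jw)$, and $\mathcal J$ preserves all local spaces and all norms involved. The bound on $\mathbf P^T\mathcal A\mathbf P$ follows from (A1), (21) and (23).

In $(\mathcal A^\#\mathbf z,\mathbf w)$, we distinguish three kinds of pairs of local spaces.

1. *One is visited on the way down and the other on the way up.* These pairs give two terms, each coupling a complete downward sum with a complete upward sum. Use (A1), (21) and (23).
2. *Both are visited in the same direction, on different levels.* These pairs give four triangular sums. Use Lemma 5, the symmetry of $\mathcal B$, and (23).
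3. *Both are visited in the same direction, on the same level.* For the additive smoother there is no contribution, since $\operatorname{sgn}0=0$. For the multiplicative smoother, each patch interacts with a bounded number of patches. Each term is $\lesssim c_B\omega\|z_j\|_{\Lambda_j}\|w_i\|_{\Lambda_i}$, whatever its sign.

Each kind contributes $\lesssim c_B\omega\|\mathbf z\|_\Lambda\|\mathbf w\|_\Lambda$. □

We can now state the main result.

**Theorem 4.** *Assume (A1) and (A2). There are constants $\omega_0,c_0,C_0>0$ with the following property. Suppose that the V-cycle of Section 4, with either smoother, is*

*(a) lagged, with $0<\omega\le\omega_0/c_B$, or*

*(b) full, with $0<\omega\le\omega_0\gamma/c_B^2$.*

*Then the errors of its iterates satisfy*
$$\|e^{(j)}\|\le C_0\,(1+c_0\omega^2\gamma^2)^{-j/2}\,\|e^{(0)}\|,\qquad j\ge0.$$
*The constants depend only on $\Omega$, the mesh sequence, the element types and Dirichlet parts, the number of components, and $n_0$. They do not depend on $L$, the coefficients, the parameters $\alpha_\ell$ and $\varepsilon_\ell$, or the ordering of the patches.*

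*Proof.* Since $\gamma\le c_B$, we have $\omega c_B\le\omega_0$ in both cases. So (17) holds if $\omega_0$ is small. After a further reduction of $\omega_0$, Lemmas 4 and 6 give the hypotheses of Theorem 3. By (12), the matrix $\omega\mathcal S$ is uniformly equivalent to $\mathcal L$. □

Lemma 2 now gives the following consequence.

**Corollary 2.** *For the control problem (18), $\omega$ can be chosen independently of $L$ and of $\nu\in(0,1]$ so that the lagged and the full V-cycle converge at a rate independent of $L$, $\nu$ and the ordering. The domain need not be convex.*

## 7 Smoothing property of the full sweep

Corollary 1 concerns lagged sweeps. For the control problem, the lagged terms are mass matrices, and we show that they can be updated as well.

We work on one level. Let $D$ be the diagonal of the Gram matrix, and take patches as in Section 4, with $\Lambda_i=\omega^{-1}\mathcal P_i^TD\mathcal P_i$. The sweep need not be symmetric. Hidden constants may now also depend on the bounds of the coefficients in (18).

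**Theorem 5.** *For the control problem (18) there are $\omega_1,C>0$, independent of the level, of $\nu\in(0,1]$ and of the ordering, such that for $0<\omega\le\omega_1$ the full sweep converges and*
$$\|\mathcal K\mathcal M^m\|_D\le\frac{C}{\omega\sqrt m}\,\|\mathcal K\|_D\qquad\text{for all }m\ge1.$$

*Proof.* By (10), $\Gamma\lesssim\omega$, so we may assume $\Gamma\le1/8$. The matrix $\mathcal G$ of Theorem 1 then satisfies $\mathcal G\simeq\mathcal G_0\simeq\omega^{-1}D$. With $\mathbf E=\mathcal H^\#-\mathbf H_0$, equation (5) reads
$$(\Lambda+\mathcal N^\#+\mathbf E)\,\mathbf s=-\mathbf P^T\mathcal Ae^+.\tag{25}$$
Since $\|\mathcal N^\#+\mathbf E\|_\Lambda\le1/4$, the vector $\mathbf s$ differs from $-\Lambda^{-1}\mathbf P^T\mathcal Ae^+$ by at most one third of the $\Lambda$-norm of the latter. Hence
$$\delta:=\|s\|_{\mathcal G}\simeq\|\mathbf s\|_\Lambda\simeq\omega^{1/2}\|\mathcal Ae^+\|_{D^{-1}}.\tag{26}$$

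Put $\sigma^2=(\mathcal He^+,e^+)$ and $\mathbf e=(\Lambda+\mathcal N^\#)^{-1}\mathbf P^T\mathcal Ge^+$, so that $\mathbf P\mathbf e=e^+$. Testing (25) with $\mathbf e$ gives $(\mathcal Gs,e^+)+(\mathbf E\mathbf s,\mathbf e)=-\sigma^2$. As $e=e^+-s$,
$$\|e\|_{\mathcal G}^2=\|e^+\|_{\mathcal G}^2+\delta^2+2\sigma^2+2(\mathbf E\mathbf s,\mathbf e).\tag{27}$$
It remains to absorb the last term.

Let $M$ be the mass matrix, $D_M$ its diagonal, and
$$W=\operatorname{diag}(D_M,\nu D_M,\nu^{-1}D_M)\le D.$$
Let $\mathbf W=\operatorname{diag}(\mathcal P_i^TW\mathcal P_i)$. For $e^+=(y,u,p)$ we have $\sigma^2=\|y\|_0^2+\nu\|u\|_0^2$, and the control row of $\mathcal Ae^+$ is $M(\nu u-p)$. Therefore
$$\|e^+\|_W\lesssim\sigma+\|\mathcal Ae^+\|_{D^{-1}}\lesssim\sigma+\omega^{-1/2}\delta.\tag{28}$$

The entries of $W^{1/2}D^{-1}\mathcal NW^{-1/2}$ are uniformly bounded. Indeed, with mesh size $h$, those of the $(y,p)$ and $(p,y)$ blocks are $\lesssim\nu^{1/2}h^{-2}/(1+\nu^{1/2}h^{-2})$. Those of the $(u,p)$ block are $\lesssim1$, and those of the $(p,u)$ block are $\lesssim(1+\nu^{1/2}h^{-2})^{-1}$. Sparsity and bounded overlap give
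$$\|\Lambda^{-1}\mathcal N^\#\mathbf v\|_{\mathbf W}\lesssim\omega\|\mathbf v\|_{\mathbf W}\quad\text{for all }\mathbf v.\tag{29}$$

Let $\mathbf\Pi$ replace the copies of each unknown by their mean. It is a $\mathbf W$-orthogonal projection, and $\|\mathbf\Pi\mathbf e\|_{\mathbf W}\le\|e^+\|_W$. The vector $\mathbf e+\Lambda^{-1}\mathcal N^\#\mathbf e=\Lambda^{-1}\mathbf P^T\mathcal Ge^+$ has equal copies. Thus
$$(I-\mathbf\Pi)\mathbf e=-(I-\mathbf\Pi)\Lambda^{-1}\mathcal N^\#\mathbf e.$$
For small $\omega$, (29) now yields $\|(I-\mathbf\Pi)\mathbf e\|_{\mathbf W}\lesssim\omega\|e^+\|_W$.

The primal part of $\mathbf\Pi\mathbf e$ has $\mathbf W$-norm $\lesssim\sigma$. With (28), the primal part $\mathbf e_x$ of $\mathbf e$ therefore satisfies
$$\|\mathbf e_x\|_{\mathbf W}\lesssim\sigma+\omega^{1/2}\delta.$$
The matrix $\mathbf E$ is sparse and involves only primal unknowns. Its entries are, up to sign, entries of $\mathcal H$, and $|\mathcal H_{jk}|\le(W_{jj}W_{kk})^{1/2}$. Using $\mathbf W\le\omega\Lambda$ and (26), we obtain
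$$|(\mathbf E\mathbf s,\mathbf e)|\lesssim\|\mathbf s\|_{\mathbf W}\|\mathbf e_x\|_{\mathbf W}\lesssim\omega^{1/2}\delta\sigma+\omega\delta^2.$$

For small $\omega$, (27) consequently gives
$$\|\mathcal Me\|_{\mathcal G}^2+\tfrac12\|(I-\mathcal M)e\|_{\mathcal G}^2\le\|e\|_{\mathcal G}^2.$$
By (26), $\delta>0$ unless $e^+=0$, so the iteration converges. As in the proof of Theorem 2,
$$\|(I-\mathcal M)\mathcal M^{m-1}e\|_{\mathcal G}\le(2/m)^{1/2}\|e\|_{\mathcal G}.$$
Now (26) gives $\|\mathcal K\mathcal M^m\|_D\lesssim\omega^{-1}m^{-1/2}$. Finally, $\|\mathcal K\|_D\ge1$, because $\mathcal K$ and $D$ have the same diagonal in the control block. □

For the model problem of [18] on a convex polygon and fixed $\nu$, the norm $\|\cdot\|_D$ is uniformly equivalent to a multiple of the mesh-dependent norm used there. The approximation property in that norm is Theorem 2 of [18]. The standard argument recalled in that paper then applies. The usual W-cycle, with undamped coarse-grid correction and sufficiently many full sweeps in any order, converges at a level-independent rate.

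## 8 Two examples

**The relaxation factors.** Replace the factor 2 in (1) and (2) by $\theta>0$, and the factor $1/2$ by $\theta'>0$. Take
$$A=C=0,\qquad B=t\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix},\qquad t>0,$$
with the patches $(x_1,p_1)$ and $(x_2,p_2)$ and with $\Lambda_i=I$. The lagged and the full sweep coincide. For $\beta$ near 1, $\Gamma=O(t)$ is as small as we wish.

In the variable $x+\mathrm ip$, the matrix $\mathcal N$ acts as $-\mathrm iB$. The iteration matrix is $I-\theta'T$, where
$$T=\begin{pmatrix}\xi&\xi\beta\\ \xi\beta(1-\xi)&\xi-\xi^2\beta^2\end{pmatrix},\qquad\xi=\frac{-\mathrm it\theta}{1-\mathrm it}.$$
Here $\det T=\xi^2(1-\beta^2)$ and $\operatorname{tr}T=2\xi-\xi^2\beta^2$. As $\beta\to1$, one eigenvalue of $T$ is
$$\lambda=(1-\beta^2)\frac{\xi}{2-\xi}+O\big((1-\beta)^2\big),\qquad\text{where}\quad\operatorname{Re}\frac{\xi}{2-\xi}=\frac{t^2\theta(2-\theta)}{4+t^2(\theta-2)^2}.$$

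If $\theta\ne2$, some $\beta\ne1$ close to 1 gives $\operatorname{Re}\lambda<0$. The system is then nonsingular, but the iteration diverges for every $\theta'>0$. So 2 is the only local factor for which a small $\Gamma$ guarantees convergence.

For $\theta=2$, $\theta'=1$ and small $t$, the iteration is an isometry by (9). Some outer damping is therefore needed as well.

**Exact local solves.** Let $\Omega=(0,1)$, and use piecewise linear functions vanishing at 0 for both $x$ and $p$. Take $a=c=0$ and $b(x,q)=\int_0^1\beta x'q'$. Let $\beta=1$ on the left half and $\beta=-2$ on the right half of each cell of $\mathcal T_{L-1}$.

The mean of $\beta$ over every coarser cell is $-1/2$. Since the slopes on different cells are independent, all levels $k\le L$ are uniformly stable.

Write the slopes of an error component on the two halves of a coarse cell as $g+w$ and $g-w$. Exact coarse-grid correction replaces $g$ by $3w$. Exact collective relaxation at the midpoint then replaces $w$ by $3g$. This two-grid method has the eigenvalue 9, and no positive outer relaxation factor makes it converge. Theorem 4 applies to the same problem.

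## 9 Concluding remarks

With local relaxation factor 2, the ordering of the patches enters the constraint coupling only through a symmetric matrix. It changes the norm in which a lagged sweep contracts, but not the energy identity (6). This is why Theorems 2 and 4(a) need no relation between the damping and the stability constant. Theorem 4(b) rests on a second order perturbation argument and does need such a relation.

Theorem 4 gives one-shot cycles, for this problem class, a convergence theory under the same stability hypothesis as block preconditioning. It does not improve on the linear complexity already achieved by block preconditioners. The thresholds $\omega_0$ and $\omega_1$ have not been computed or tested numerically. Locally refined meshes and the spaces $H(\operatorname{div})$ and $H(\operatorname{curl})$ would require a new verification of (12) and (13).
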